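# A Sharp Threshold for Noise Resistance of Opinions in Scale-Free Random Networks with Latent Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical studies suggest that a power-law degree distribution keeps the disagreement $\delta$ of the noisy DeGroot model bounded as a network grows. We determine when this holds for the largest component of a general class of random networks. Nodes have power-law weights with exponent $\gamma>2$ and independent positions in an arbitrary space. Edges are conditionally independent, their marginal probabilities follow a kernel with assortativity parameter $\sigma$, and sufficiently heavy pairs are linked with constant probability. For $\gamma-2<\sigma<\gamma-1$, we prove that $\delta$ is bounded in probability for every such geometry if and only if $2\sigma>\gamma-1$. Below this threshold the worst-case disagreement is polynomial in the network size, and we find its exact exponent. For $\sigma=1$, which includes Chung–Lu, hyperbolic and geometric inhomogeneous random graphs, boundedness holds for every such geometry if and only if $\gamma<3$. In the bounded regime, $\delta$ can be estimated from uniformly sampled nodes, given the numbers of nodes and edges, in time independent of the network size and the spectral gap.

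## I. Introduction

People who exchange views on a social network are also subject to random outside influences. The DeGroot model [2] with additive noise [3] is the basic description of this situation. Its opinions never reach consensus, and their long-run weighted variance $\delta$ is called the opinion disagreement. On a path with $N$ nodes $\delta$ grows linearly in $N$, and on a square grid it grows logarithmically [4].

Xu, Sun, Zhu, Zhang and Zhang [1] computed $\delta$ for many networks with degree exponent $2<\gamma\le3$ and found small values that do not grow with $N$. They concluded that scale-free structure resists noise, and argued heuristically that hubs shorten distances and hitting times. They also estimated $\delta$ by truncated random walks. Their estimates were far more accurate than their guarantee, an additive error $(\sqrt N+1)\epsilon$ obtained with walks whose length grows with the inverse spectral gap.

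Two questions remain. Does a power law force bounded disagreement, and why does the estimator work so well? A constant spectral gap would explain both observations. However, standard models with clustering, such as hyperbolic random graphs, have a polynomially small gap [11].

We answer both questions for the random networks of Definition III.1. A node of weight $w$ has degree of order $w$. Two nodes with weights $w\ge w'$ are adjacent with marginal probability of order $\min\{1,w(w')^\sigma/N\}$, so lowering $\sigma$ removes links between hubs without changing the degree exponent. Apart from one condition on very heavy pairs, links may depend on latent positions in any way. All results concern the largest component and hold in probability.

Our contributions are the following.

(i) If $\gamma-2<\sigma<\gamma-1$ and $2\sigma>\gamma-1$, then $\delta$ is bounded in every admissible geometry (Theorem V.5). This covers $\sigma=1$ with $2<\gamma<3$.

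(ii) If $\gamma-2<\sigma<(\gamma-1)/2$, then the worst-case disagreement is $N^{\xi+o(1)}$, where
$$\xi=(\gamma-2)\Big(\frac1\sigma-\frac2{\gamma-1}\Big).$$
A ring geometry attains this exponent. If $\gamma-2<\sigma=(\gamma-1)/2$, the ring has disagreement of order at least $\log N$ (Theorem V.6). These networks still have polylogarithmic diameter and a linear Kemeny constant.

(iii) For $\sigma=1$ and every $\gamma\ge3$, the disagreement diverges in a two-dimensional geometry (Theorem V.7).

(iv) Under the assumptions of (i), truncating the walks after $2L$ steps changes $\delta$ by $O(L^{-\alpha})$ for some $\alpha>0$, uniformly in $N$ (Theorem VI.1). Given uniform node samples and the numbers of nodes and edges, $\delta$ can therefore be estimated within $\Delta$ in time polynomial in $1/\Delta$ (Theorem VI.3).

## II. Related Work

Jadbabaie and Olshevsky [4] expressed $\delta$ through hitting times, and Bamieh et al. [5] showed how noise resistance on lattices depends on dimension. For scale-free networks, bounded coherence [6] and a linear Kemeny constant [7] were observed numerically and derived for particular recursive graphs. These quantities give less weight to hubs than $\delta$ does, and Theorem V.6 shows that the difference matters.

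Our model combines the arbitrary geometry of Bringmann, Keusch and Lengler [8], who studied distances for $\sigma=1$, with the kernel used by Jorritsma, Komjáthy and Mitsche [9].

The closest results are those of Kiwi, Schepers and Sylvester [10] on threshold hyperbolic random graphs. Using a tiling of the hyperbolic plane, they proved that the Kemeny constant is linear and that the resistance at a hub of degree $d$ is about $d^{-(\gamma-1)(3-\gamma)}$. Kiwi and Mitsche [11] determined the spectral gap of that model up to logarithmic factors. These estimates are finer than ours for that model. Lemma V.3 gives one-sided bounds with the same exponents in every geometry and extends them to $\sigma\ne1$. Transience [12], mixing times [13] and the voter model [14] have also been studied in specific geometries. To our knowledge, neither the threshold for $\delta$ nor the truncation bound was known.

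We borrow two ideas. Joining hubs through lighter common neighbors is a standard way to bound distances [15], and we use many such paths in parallel. Lemma V.2 adapts the bulk lemma of [8] and adds a congestion bound.

## III. Preliminaries

### A. Graph and Matrix Notation

Consider a connected non-bipartite simple graph with $n$ nodes, $M$ edges and degrees $d_v$. Its random walk has transition matrix $P$ and stationary distribution $\pi_v=d_v/(2M)$. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$ be the eigenvalues of $P$, and put $\lambda=\max_{k\ge2}|\lambda_k|$. Choose right eigenvectors $\phi_k$ that are orthonormal for the inner product $\sum_v d_vf(v)f'(v)$. The Kemeny constant is $K=\sum_{k\ge2}(1-\lambda_k)^{-1}$.

For a function $f$ on the nodes, write $\pi f=\sum_v\pi_vf(v)$ and
$$\mathcal E_\pm(f)=\sum_{\text{edges }uv}(f(u)\pm f(v))^2,\qquad \mathcal E=\mathcal E_- .$$
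Then $\mathcal E_\pm(\phi_k)=1\pm\lambda_k$, and
$$\mathcal E(|f|)\le\min\{\mathcal E_-(f),\mathcal E_+(f)\}.\tag{1}$$
The effective resistance is $R(u,v)=\sup_f(f(u)-f(v))^2/\mathcal E(f)$. It is a metric and is at most the graph distance.

### B. Scale-Free Networks with Latent Geometry

Fix $\gamma>2$, $0<\sigma<\gamma-1$ and constants $0<c_0\le1\le C_0$. Put
$$\kappa(w,w')=\max\{w,w'\}\min\{w,w'\}^{\sigma},\qquad W=N^{1/(\gamma-1)}.$$

**Definition III.1.** The nodes $v=(x_v,w_v)$ form a Poisson process on $\mathcal X\times[1,\infty)$ with intensity $\nu=N\mu(dx)h(w)\,dw$, where $(\mathcal X,\mu)$ is a probability space and $h$ is a probability density. Given the nodes, each pair $u,v$ is linked independently with probability $p(u,v)$, where $p$ is symmetric and measurable. The data $(\mathcal X,\mu,h,p)$ may depend on $N$. They form an *admissible geometry* if the following conditions hold.

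- **(A1)** $h(w)\le C_0w^{-\gamma}$ for all $w$, and $h(w)\ge c_0w^{-\gamma}$ for $w\le W$.
- **(A2)** For all $x,w,w'$, the integral $\int p((x,w),(y,w'))\,\mu(dy)$ lies between $c_0$ and $C_0$ times $\min\{1,\kappa(w,w')/N\}$.
- **(A3)** $p(u,v)\ge c_0$ whenever $\kappa(w_u,w_v)\ge C_0N$.

Condition (A3) excludes, for example, two communities with no link between them. No metric on $\mathcal X$ is required. For $\sigma=1$, the class contains the Poissonized Chung–Lu, hyperbolic and geometric inhomogeneous random graphs; see [8].

Except in Theorem V.7, we assume
$$\gamma-2<\sigma<\gamma-1,\tag{2}$$
and we set
$$\beta=\frac{\gamma-2}{\sigma},\qquad\theta=(\gamma-1)(1-\beta).$$
Both numbers lie in $(0,1)$, and $\xi=(3-\gamma-\theta)/(\gamma-1)$. Thus $2\sigma>\gamma-1$ is equivalent to $\theta>3-\gamma$. We write $\mathcal C$ for the largest component. The symbols $n,M,\pi,\lambda,K,\delta$ refer to $\mathcal C$.

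### C. Probabilistic Conventions

An event holds *with high probability* (whp) if its probability tends to one. We write $Y=O_P(y)$ if for every $\zeta>0$ there is a constant $C$ such that $\mathbb P(Y\le Cy)\ge1-\zeta$ for all large $N$. The symbols $\Omega_P$ and $\Theta_P$ are defined likewise. The positive constants $c,C$ may change between lines. They depend on $\gamma,\sigma,c_0,C_0$ and other fixed parameters, but not otherwise on the geometry or on $N$. The relation $\asymp$ means equality up to such constants.

We use the Mecke formula [16]: the expectation of a sum over tuples of distinct nodes equals the $\nu$-integral of the expected summand when the tuple is inserted into the process.

Let $\Lambda(s)$ be the *layer* of nodes with weight in $[s,2s)$. For $1\le s\le W/2$, an inserted node of weight $w$, at any position, has a Poisson number of neighbors in $\Lambda(s)$, with mean
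$$\asymp s^{1-\gamma}\min\{N,\kappa(w,s)\}.\tag{3}$$
Its degree is Poisson with mean at most $Cw$, because $\sigma<\gamma-1$. This mean is at least $cw$ if $w\le W$. Hence, for fixed $i,j\ge0$ and any interval $I$,
$$\mathbb E\sum_{v:\,w_v\in I}d_v^{\,i}w_v^{-j}\le CN\int_Iw^{i-j-\gamma}\,dw.\tag{4}$$
A Poisson variable of mean $t$ lies outside $[t/2,2t]$ with probability at most $2e^{-t/8}$.

## IV. Discrete-Time Noisy DeGroot Model

### A. Opinion Disagreement

Opinions evolve by $z(t+1)=Pz(t)+e(t)$, where the noise terms $e_v(t)$ are uncorrelated, with mean zero and variance one. The disagreement is
$$\delta=\lim_{t\to\infty}\sum_v\pi_v\operatorname{Var}\big(z_v(t)-\pi z(t)\big)=\sum_{t\ge0}\sum_{u,v}\pi_u(P^t_{uv}-\pi_v)^2 .$$
It is infinite for a bipartite graph. Otherwise reversibility gives, as in [1], [4],
$$\delta=\sum_v\pi_v\sum_{t\ge0}(P^{2t}_{vv}-\pi_v)=\frac1{2M}\sum_vd_v^2b_v,\qquad b_v=\sum_{k\ge2}\frac{\phi_k(v)^2}{1-\lambda_k^2}.\tag{5}$$
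Every term $P^{2t}_{vv}-\pi_v$ is nonnegative.

### B. Variational Bounds

Define
$$r_v=\sup_f\frac{(f(v)-\pi f)^2}{\mathcal E(f)},\qquad q_v=\sup_f\frac{f(v)^2}{\mathcal E_+(f)}.$$

**Lemma IV.1.** For all nodes $v$ and $\rho$,
$$r_v/2\le b_v\le2R(v,\rho)+r_\rho+q_\rho .$$

**Proof.** Expanding $f$ in eigenvectors gives
$$r_v=\sum_{k\ge2}\frac{\phi_k(v)^2}{1-\lambda_k},\qquad q_v=\sum_{k\ge1}\frac{\phi_k(v)^2}{1+\lambda_k}.$$
Therefore $r_v/2\le b_v\le(r_v+q_v)/2$. The definitions give $r_v\le2R(v,\rho)+2r_\rho$. By (1), we have $|f(v)|\le|f(\rho)|+\sqrt{R(v,\rho)\mathcal E_+(f)}$, so $q_v\le2R(v,\rho)+2q_\rho$. ∎

## V. Opinion Disagreement in Scale-Free Networks

We bound the three terms in Lemma IV.1 when $\rho$ is one of the heaviest nodes. We first connect each hub to heavier hubs by many paths, and then attach the other nodes to hubs. Throughout, $\varepsilon>0$ is a sufficiently small constant. The constants implicit in $O(\varepsilon)$ depend only on $\gamma$ and $\sigma$.

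### A. Parallel Paths Between Hubs

Put $H=W^{1-\varepsilon}$, and call the nodes of weight at least $H$ *top* nodes. Let $c_1$ be a small constant. Let $w_0$ be a large constant, such that $2w^{\beta+\varepsilon}\le w\le w^{1+\varepsilon}/2$ for all $w\ge w_0$. We classify the nodes in order of decreasing weight.

- Top nodes are *good*.
- A node of weight $w\in[w_0,H)$ is *good* if at least $c_1w^{\theta-\varepsilon}$ of its neighbors in $\Lambda(w^{\beta+\varepsilon})$ each have a good neighbor in $\Lambda(w^{1+\varepsilon})$.
- All other nodes are *bad*.

Adding nodes or edges cannot turn a good node into a bad one.

**Lemma V.1.** The constants $c_1,w_0$ and $a>0$ can be chosen so that an inserted node of weight $w\ge w_0$, at any position, is bad with probability at most $e^{-w^a}$.

**Proof.** The claim is trivial for $w\ge H$. We use downward induction, assuming it for all weights at least $2w$. Let $v$ be the inserted node, and call its neighbors in $\Lambda(w^{\beta+\varepsilon})$ *connectors*.

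We have $\kappa(w,w^{\beta+\varepsilon})=w^{\gamma-1+\varepsilon\sigma}\le N$. By (3) and (2), the mean number of connectors is at least
$$cw^{\theta-\varepsilon(\gamma-1-\sigma)}\ge2c_1w^{\theta-\varepsilon},$$
where we take $c_1=c/2$. Also $w^{1+\varepsilon}\le W^{1-\varepsilon^2}$. By (3), the mean number of neighbors of a connector in $\Lambda(w^{1+\varepsilon})$ is at least
$$c\min\{N^{\varepsilon^2},w^{\varepsilon(\sigma+2-\gamma)}\}.$$
For small $a$, both means are at least $cw^{2a}$.

If $v$ is bad, then it has too few connectors, or some connector has no neighbor in $\Lambda(w^{1+\varepsilon})$, or some connector has a bad neighbor $u$ in that layer. The first two events have total probability at most $Cwe^{-cw^{2a}}$.

For the third event, apply the Mecke formula to the connector and $u$. The expected number of such two-step paths, ignoring whether $u$ is bad, is at most $Cw^2$. If $u$ is bad, it remains bad after $v$ and the connector are deleted. The latter event is independent of the two path edges, and by induction it has probability at most $e^{-w^{a(1+\varepsilon)}}$. Thus
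$$\mathbb P(v\text{ is bad})\le Cwe^{-cw^{2a}}+Cw^2e^{-w^{a(1+\varepsilon)}}.$$
The constants do not depend on $w_0$, so the right side is at most $e^{-w^a}$ once $w_0$ is large. ∎

### B. Attaching Low-Weight Nodes

Fix $s\in[2,H]$. Call a node *light* if its weight is less than $s$, and *heavy* otherwise. Put $\ell=\lceil s^\gamma\rceil$. The next lemma concerns the whole random graph.

**Lemma V.2.** After decreasing $a$, there are a set of nodes $X_s$ containing every bad heavy node, a map $v\mapsto\hat v$ fixing every heavy node and every node of $X_s$, and a number $Q=Cs^{2\gamma+2}$, with the following properties.

(a) $\mathbb E|X_s|\le CNe^{-s^a}$.

(b) If $v\notin X_s$, then either the component of $v$ consists of at most $\ell$ nodes, all light, or $\hat v$ is a good heavy node within distance $4\ell+1$ of $v$.

(c) For every function $f$ and every node $u$,
$$\sum_vd_v(f(v)-f(\hat v))^2\le Q\,\mathcal E(f),\qquad\sum_{v:\,\hat v=u}d_v\le Qd_u .$$

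**Proof.** *Irregular nodes.* For $z\in\mathcal X\times[s,2s)$, let $F(z)=\sum_{v\text{ light}}p(v,z)$. This is a Poisson sum of terms in $[0,1]$ with mean at most $Cs$, so $\mathbb Ee^{F(z)}\le e^{Cs}$. For a large constant $C_1$ it follows that
$$\mathbb E\big[F(z);\,F(z)>C_1s\big]\le e^{-s}.\tag{6}$$
All integrals over $z$ below are over $\mathcal X\times[s,2s)$. By (3), every light node $v$ satisfies $\int p(v,z)\,\nu(dz)\ge cs^{2-\gamma}$. Call $v$ *crowded* if more than half of this integral comes from points with $F(z)>C_1s$. Integrating (6) shows that the expected number of crowded nodes is at most $CNe^{-s}$.

Call a light node *irregular* if it is crowded or has degree greater than $C_1s$. For large $C_1$, the expected number of irregular nodes is also at most $CNe^{-s}$. By the Cauchy–Schwarz inequality, (4) and Lemma V.1,
$$\mathbb E\sum_{v\text{ irregular}}(1+d_v)\le CNse^{-s/2},\qquad\mathbb E\sum_{u\text{ bad and heavy}}(1+d_u)\le CNe^{-s^a/2}.\tag{7}$$

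*Pieces.* We cover the light nodes by connected pieces, using only the subgraph they induce. A component of this subgraph with at most $\ell$ nodes is one *short* piece. In a larger component, take a closed walk that traverses each edge of a spanning tree twice. Cut it into walks of between $2\ell$ and $4\ell$ steps, which are the *long* pieces.

A long piece has more than $\ell$ distinct nodes, and every piece has at most $4\ell+1$. An edge lies in at most two pieces, and a node $v$ lies in at most $1+2d_v$. Assign each light node to one piece containing it.

Call a piece *anchored* if it has no irregular node and is adjacent to a good heavy node. Choose one such neighbor, and let it be $\hat v$ for every node $v$ assigned to the piece. For all other nodes put $\hat v=v$. Let $X_s$ consist of the bad heavy nodes and the nodes assigned to unanchored pieces, omitting short pieces that are components of the whole graph. Then (b) holds.

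*Proof of (a).* Condition on the light nodes and the edges among them. Consider a long piece with no crowded node, and let $F_0(z)\le F(z)$ be the sum of $p(v,z)$ over its nodes. The number of its neighbors in $\Lambda(s)$ is Poisson, with mean at least
$$\int(1-e^{-F_0})\,d\nu\ \ge\ \frac1{2C_1s}\int_{F\le C_1s}F_0\,d\nu\ \ge\ \frac{c\,\ell s^{2-\gamma}}{s}\ \ge\ cs.$$
There are no more pieces than light nodes. Hence the expected number of such pieces with no heavy neighbor is at most $Ne^{-cs}$.

Every other piece contributing to $X_s$ either contains an irregular node, or is adjacent to a bad heavy node through a node of degree at most $C_1s$. The number of these pieces is at most
$$\sum_{v\text{ irregular}}(1+2d_v)+3C_1s\sum_{u\text{ bad and heavy}}d_u .$$
Multiplying by $4\ell+1$ and using (7) proves (a) with a smaller $a$.

*Proof of (c).* If $\hat v\ne v$, then $d_v\le C_1s$, and $v$ is joined to $\hat v$ through its piece by a path of at most $4\ell+1$ edges. Any edge is used in this way by at most $3C_1s$ pieces, hence by at most $3C_1s(4\ell+1)$ nodes. The Cauchy–Schwarz inequality along these paths gives the first bound. A heavy node $u$ is chosen by at most $3C_1sd_u$ pieces, each of total degree at most $C_1s(4\ell+1)$. This gives the second bound. ∎

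### C. The Core of the Network

**Lemma V.3.** Let $0<\eta<\min\{\theta/2,1-\beta\}$. For sufficiently small $\varepsilon\le\eta$, there is an event $\mathcal A$ that holds whp and on which the following statements are true.

(a) All weights are at most $W^{1+\varepsilon}$, and $X_s$ is empty for some power of two $s\in[2,H]$.

(b) The component $\mathcal C$ is non-bipartite and contains all good nodes, including a top node. Moreover, $1-\lambda\ge N^{-\beta-\eta}$.

(c) Every good node satisfies $b_v\le Cw_v^{-\theta+\eta}$.

(d) For $s\in[2,H]$, every $v\in\mathcal C\setminus X_s$ satisfies $b_v\le Cs^\gamma$.

**Proof.** Define $S$ by $HS^\sigma=C_0N$, and put $m=NS^{1-\gamma}$. Then $2S\le H$ and $m\asymp N^{1-\beta-\varepsilon/\sigma}$. Let $J$ be the least integer with $(1+\varepsilon)^{-J}\le\varepsilon$, and put
$$s_i=S^{(1+\varepsilon)^{i-J}},\qquad0\le i\le J.$$
Thus $N^c\le s_0\le N^\varepsilon$ and $s_J=S$. Let $\mathcal A$ be the intersection of the following events.

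1. All weights are at most $W^{1+\varepsilon}$, and there are at most $N^{1+\varepsilon}$ edges. The set $X_s$ is empty for $s=s_0$ and for all powers of two in $[s_0,H]$.
2. Top nodes exist, and any two have at least $cm$ common neighbors in $\Lambda(S)$. Every node of $\Lambda(S)$ has a top neighbor.
3. We have $|\Lambda(s_i)|\asymp Ns_i^{1-\gamma}$. If $|i-j|\le1$, every node of $\Lambda(s_i)$ has $\asymp s_j^{1-\gamma}\kappa(s_i,s_j)$ neighbors in $\Lambda(s_j)$.
4. Every node $u$ with $w_u\ge s_0$ has $d_u\le Cw_u$ and at least $cw_u/s_0$ neighbors in $\Lambda(s_0)$.

Event 1 holds whp by Markov's inequality and Lemma V.2(a). The other events concern Poisson counts. In event 2, the means are at least $cm$ and $cN^\varepsilon$, by (A3). In event 3, the mean neighbor counts are at least $cs_0^{\sigma-(1+\varepsilon)(\gamma-2)}$. In event 4, the mean neighbor count is of order
$$w_us_0^{\sigma+1-\gamma}\ge\max\{w_u/s_0,\ s_0^{\sigma+2-\gamma}\}.$$
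All these means are at least a positive power of $N$. Poisson tail bounds and the Mecke formula therefore show that $\mathcal A$ holds whp. We now work on $\mathcal A$ and fix a top node $\rho$.

*Resistances.* Averaging over the common neighbors of $\rho$ and another top node $u$ gives, for either sign,
$$(f(u)-f(\rho))^2\le C\mathcal E_\pm(f)/m.\tag{8}$$
A good node $v$ of weight $w<H$ has $j\ge c_1w^{\theta-\varepsilon}$ edge-disjoint paths of length two to good nodes $u_1,\dots,u_j$ of weight at least $2w$. The endpoints need not be distinct. By the Cauchy–Schwarz inequality,
$$\Big|f(v)-\frac1j\sum_if(u_i)\Big|\le\sqrt{2\mathcal E(f)/j}.$$
Hence $\sqrt{R(v,\rho)}\le\sqrt{2/j}+\max_i\sqrt{R(u_i,\rho)}$. Iterating and summing a geometric series, we obtain
$$R(v,\rho)\le Cw_v^{-\theta+\varepsilon}+C/m\qquad\text{for every good }v.\tag{9}$$
Since $X_{s_0}$ is empty, the component of $\rho$ contains $\Lambda(s_0)$, while every other component has at most $\lceil s_0^\gamma\rceil$ nodes. The component of $\rho$ is therefore $\mathcal C$, and $M\ge N^{1-O(\varepsilon)}$.

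*Odd cycles.* Write $\langle\cdot\rangle_i$ for the average over $\Lambda(s_i)$. Comparing each node of $\Lambda(S)$ with a top neighbor and using (8) gives
$$\big\langle(f\pm f(\rho))^2\big\rangle_J\le C\mathcal E_\pm(f)/m.\tag{10}$$
For every edge $uv$ inside $\Lambda(S)$,
$$2f(\rho)=(f(u)+f(\rho))+(f(v)+f(\rho))-(f(u)+f(v)).$$
By event 3, there are at least $cm$ such edges, and the degrees inside $\Lambda(S)$ are comparable. Squaring the identity, averaging over these edges and using (10) gives $f(\rho)^2\le C\mathcal E_+(f)/m$. Thus $\mathcal C$ is non-bipartite and $q_\rho\le C/m$.

*A Poincaré inequality.* Suppose $f(\rho)=0$. Average the inequality
$$f(u)^2\le2f(v)^2+2(f(u)-f(v))^2\tag{11}$$
over the edges with $u\in\Lambda(s_i)$ and $v\in\Lambda(s_{i+1})$. Event 3 gives
$$\langle f^2\rangle_i\le C\langle f^2\rangle_{i+1}+C\mathcal E(f)/m.$$
Since $J$ is a constant, (10) yields $\langle f^2\rangle_0\le C\mathcal E(f)/m$.

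By event 4, a node $u$ with $w_u\ge s_0$ has at least $cd_u/s_0$ neighbors in $\Lambda(s_0)$. Summing (11) over these edges gives
$$\sum_{u:\,w_u\ge s_0}d_uf(u)^2\le Cs_0\mathcal E(f)+Cs_0\sum_{v\in\Lambda(s_0)}d_vf(v)^2\le Cs_0^2\frac Nm\,\mathcal E(f).$$
Lemma V.2 with $s=s_0$ extends this bound to all of $\mathcal C$, at the cost of a factor $CQ=N^{O(\varepsilon)}$. Hence every $f$ satisfies
$$\sum_{v\in\mathcal C}d_v(f(v)-f(\rho))^2\le N^{\beta+O(\varepsilon)}\mathcal E(f).\tag{12}$$

*Conclusion.* Inequality (12) gives $1-\lambda_2\ge N^{-\beta-O(\varepsilon)}$. Applying it to $|f|$, and using (1), $q_\rho\le C/m$ and $M\le N^{1+\varepsilon}$, gives the same bound for $1+\lambda_n$. This proves (b).

Dividing (12) by $2M$ and applying Jensen's inequality gives $r_\rho\le N^{\beta-1+O(\varepsilon)}$. Since $N^{\beta-1}=W^{-\theta}$ and $w_v\le W^{1+\varepsilon}$, each of $r_\rho$, $q_\rho$ and $1/m$ is at most $Cw_v^{-\theta+O(\varepsilon)}$ for every node $v$. Lemma IV.1 and (9) now give (c). Finally, (d) follows from $R(v,\rho)\le4\ell+1+R(\hat v,\rho)$. ∎

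### D. Upper Bounds in Every Geometry

**Lemma V.4.** We have
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{v\in\mathcal C,\ v\text{ bad}}d_v^3(1+b_v)^2\Big]\le CN.$$

**Proof.** Let $X_1$ be the set of all nodes. For a bad node $v\in\mathcal C$, let $s$ be the least power of two with $v\notin X_s$, which exists on $\mathcal A$. Then $v\in X_{s/2}$, $w_v<s$ and $b_v\le Cs^\gamma$. The expectation is therefore at most
$$\sum_sCs^{2\gamma}\big(\mathbb E|X_{s/2}|\big)^{1/2}\Big(\mathbb E\sum_{v:\,w_v<s}d_v^6\Big)^{1/2}.$$
This is at most $CN$ by Lemma V.2(a) and (4). ∎

**Theorem V.5.** Let $\gamma>2$ and $\gamma-2<\sigma<\gamma-1$. In every admissible geometry, $n$, $M$ and $K$ are $\Theta_P(N)$, and the following statements hold.

(a) If $2\sigma>\gamma-1$, then $\delta=O_P(1)$.

(b) If $2\sigma\le\gamma-1$, then for every $\eta>0$ we have $\delta\le N^{\xi+\eta}$ whp.

**Proof.** By (4), $n$ and $M$ are $O_P(N)$. For a constant $s\ge w_0$, whp $|\Lambda(s)|$ is at least half its mean. By Lemma V.1, the number of bad nodes in $\Lambda(s)$ exceeds a quarter of that mean with probability at most $4e^{-s^a}$. Since $s$ is arbitrary, $n$ and $M$ are $\Omega_P(N)$.

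Next, $(n-1)/2\le K=\sum_vd_vr_v\le2\sum_vd_vb_v$. Good nodes have $b_v\le C$, and Lemma V.4 covers the bad nodes. Thus $K=\Theta_P(N)$.

Lemmas V.3 and V.4, together with (4), give
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{v\in\mathcal C}d_v^2b_v\Big]\le CN+CN\int_1^{W^{1+\varepsilon}}w^{2-\gamma-\theta+\eta}\,dw.$$
If $\theta>3-\gamma$, the integral is bounded for small $\eta$. Otherwise it is at most $N^{\xi+O(\eta)}$, and $\eta$ is arbitrarily small. Both claims follow from (5) and Markov's inequality. ∎

### E. Lower Bounds in Model Networks

In this subsection $h(w)=(\gamma-1)w^{-\gamma}$ and positions are uniform.

*The ring.* Let $\mathcal X$ be a circle of length $N$. Link two nodes exactly when their distance is at most $\kappa(w_u,w_v)$. This geometry is admissible.

**Theorem V.6.** Let $\gamma>2$ and $\gamma-2<\sigma\le(\gamma-1)/2$. On the ring, $\delta=\Omega_P(N^\xi)$ if $2\sigma<\gamma-1$, and $\delta=\Omega_P(\log N)$ if $2\sigma=\gamma-1$.

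**Proof.** The assumptions imply $\sigma<1$. Fix $\zeta>0$ and a small $\tau>0$. Insert a node $v$ with weight in $[w,2w)$, where $\sqrt W\le w\le\tau W$. Put $V=w^{\gamma-1}$, and let $I$ be the arc of points within distance $V$ of $x_v$. Call $v$ *enclosed* if

- $d_v\ge cw$,
- the degrees of the nodes in $I$ sum to at most $BV$, and
- at most $Bw^\theta$ edges have exactly one endpoint in $I$.

We claim that for a large constant $B$, independent of $w$ and $\tau$, the node $v$ is enclosed with probability at least $1-\zeta$. The first two conditions follow from the Poisson tail bound and Markov's inequality. It remains to count the edges leaving $I$.

*Edges at $v$.* Such an edge has length greater than $V$, so its other endpoint has weight at least $cw^\beta$. The expected number of these edges is at most
$$Cw\int_{cw^\beta}^\infty z^{\sigma-\gamma}dz+Cw^\sigma\int_w^\infty z^{1-\gamma}dz\le Cw^\theta+Cw^{\sigma(1-\beta)}\le Cw^\theta.$$

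*Other edges.* Let $t_u$ be the distance from a node $u\ne v$ to the nearer end of $I$, and put $g(t)=\max\{t/V,V/t\}$. Choose $\omega\in(0,1)$ so that $\omega'=\omega(1/\sigma-1)$ is less than $\min\{\beta,1-\beta\}$. Call $u$ *oversized* if $w_u^{\gamma-1}>B_1t_ug(t_u)^\omega$. The expected number of oversized nodes is at most
$$\frac4{B_1}\int_0^\infty\frac{dt}{t\,g(t)^\omega}=\frac8{B_1\omega}.$$
Choose $B_1$ so that this is at most $\zeta/4$.

Consider an edge $uu'$ that leaves $I$ and has no oversized endpoint. Its length is at least $\max\{t_u,t_{u'}\}$. Suppose this maximum lies in $[y,2y)$, where $y\in2^{\mathbb Z}$. The possible pairs of positions have Lebesgue measure at most $Cy\min\{y,V\}$. Since $tg(t)^\omega$ is increasing, both weights are at most $w^*=(CB_1yg(y)^\omega)^{1/(\gamma-1)}$. The probability that two independent weights obey this bound and have $\kappa\ge y$ is at most
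$$C\int_0^{w^*}z^{-\gamma}(y/z)^{-(\gamma-1)/\sigma}\,dz\le Cy^{-1-\beta}g(y)^{\omega'}.$$
The expected number of these edges is therefore at most
$$C\sum_y\min\{y,V\}\,y^{-\beta}g(y)^{\omega'}\le CV^{1-\beta}=Cw^\theta .$$
Markov's inequality proves the claim.

*Summing over layers.* By Theorem V.5, there is $c_2>0$ such that $c_2N\le M\le N/c_2$ with probability at least $1-\zeta$. By Lemmas V.1 and V.3, whp all nodes of weight at least $\sqrt W$ belong to $\mathcal C$. Put $n_w=\mathbb E|\Lambda(w)|\asymp Nw^{1-\gamma}$. Choose $\tau$ so small that $BV\le c_2N$ and $n_w\ge\zeta^{-2}$ whenever $w\le\tau W$.

On these events, the arc $I$ of an enclosed node $v$ has stationary mass at most $1/2$. Using its indicator in the definition of $r_v$ gives $b_v\ge1/(8Bw^\theta)$.

Let $w$ range over the powers of two in $[\sqrt W,\tau W]$, and let $Z_w$ count the enclosed nodes in $\Lambda(w)$. By (5),
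$$\delta\ge c\sum_w\frac{Z_w}{n_w}\,w^{3-\gamma-\theta}.$$
We have $\mathbb E|Z_w/n_w-1|\le\zeta+n_w^{-1/2}\le2\zeta$. With probability at least $1-4\zeta$, the last sum is therefore at least $\frac12\sum_ww^{3-\gamma-\theta}$. This has order $N^\xi$ if $\theta<3-\gamma$, and order $\log N$ if $\theta=3-\gamma$. ∎

*The torus.* Let $\sigma=1$, and let $\mathcal X$ be a flat square torus of area $N$. Link two nodes exactly when $|x_u-x_v|^2\le B_0w_uw_v$. This geometry is admissible.

We use a standard fact from continuum percolation [17, Ch. 10]. If the constant $B_0$ is large enough, then whp the graph joining points at distance at most $\sqrt{B_0}$ has a component $\mathcal C_0$ containing at least two thirds of all points. Fix such a $B_0$.

**Theorem V.7.** On this torus, $\delta=\Omega_P(\log\log N)$ if $\gamma=3$, and $\delta=\Omega_P(\log N)$ if $\gamma>3$.

**Proof.** We may assume that $\mathcal C$ is non-bipartite. Whp $\mathcal C\supseteq\mathcal C_0$, so $M=\Theta_P(N)$. Weights are independent of positions. Hence whp every layer $\Lambda(w)$ with $w=2^j\le N^{1/10}$ has at least $n_w/2$ nodes in $\mathcal C_0$, where $n_w=\mathbb E|\Lambda(w)|$. Two points at distance $t$ with random weights are adjacent with probability at most $C(1+t)^{2-2\gamma}\log(2+t)$.

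Let $\gamma=3$. Insert $v$ into $\Lambda(w)$, where $w=2^j$ and $j_0\le j\le\frac1{10}\log_2N$. Let $f$ equal $1$ within distance $w$ of $x_v$, vanish beyond distance $w^2$, and be linear in the logarithm of the distance in between. Then $\int|\nabla f|^2\le C/j$, so
$$\int(f(x+y)-f(x))^2\,dx\le C\min\{|y|^2/j,\ w^4\}.$$
The expected number of edges at $v$ longer than $w$ is bounded. Therefore
$$\mathbb E\,\mathcal E(f)\le C+C\int_0^\infty\min\{t^2/j,\,w^4\}\,\frac{t\log(2+t)}{(1+t)^4}\,dt\le Cj.$$
The expected total degree in the support of $f$ is at most $CN^{2/5}$.

Given $\zeta>0$, choose $B$ and $j_0$ large. With probability at least $1-\zeta$, we then have $d_v\ge cw$, $\mathcal E(f)\le Bj$, and total degree at most $\sqrt N$ in the support of $f$. A node of $\mathcal C_0$ with these properties has $b_v\ge c/j$.

Let $Z'_w$ count the nodes of $\Lambda(w)$ that lack one of these properties. By Markov's inequality, $\sum_jZ'_w/(jn_w)\le\frac14\sum_j1/j$ with probability at least $1-4\zeta$. Since $n_ww^2\asymp N$, formula (5) gives $\delta\ge c\sum_j1/j\asymp\log\log N$.

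For $\gamma>3$, use only the layer $\Lambda(1)$. Let $f$ decrease logarithmically from $1$ at distance $1$ to $0$ at distance $N^{1/5}$. The integral $\int_0^\infty t^3(1+t)^{2-2\gamma}\log(2+t)\,dt$ converges, and the edges at $v$ contribute $O(1/\log^2N)$ in expectation. Hence $\mathbb E\,\mathcal E(f)\le C/\log N$. The same use of Markov's inequality gives $b_v\ge c\log N$ for at least $n_1/4$ nodes of $\mathcal C$, and (5) completes the proof. ∎

### F. Result Analysis

The threshold balances two effects. The nodes of weight about $w$ carry stationary mass about $w^{2-\gamma}$. In the worst geometry, a walk from such a node makes about $d_vb_v\approx w^{1-\theta}$ returns before it escapes, so the noise of a hub is repeatedly fed back to it by its neighbors. The layer contributes about $w^{3-\gamma-\theta}$ to $\delta$. These contributions are summable over the layers exactly when $2\sigma>\gamma-1$.

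For example, take $\gamma=5/2$ on the ring. The disagreement is bounded for $\sigma=1$, but it is $N^{1/6+o(1)}$ for $\sigma=3/5$. Both networks have a linear Kemeny constant, by Theorem V.5. Both also have polylogarithmic diameter. Indeed, $X_s$ is empty whp for $s=(\log N)^{2/a}$, good nodes reach a top node in $O(\log\log N)$ steps, and top nodes are within distance two of one another. Thus a power law, short distances and a small mean hitting time do not together imply noise resistance.

## VI. Fast Approximation of Opinion Disagreement

Throughout this section the geometry is admissible, (2) holds, and $2\sigma>\gamma-1$.

### A. Truncation Without a Spectral Gap

For an integer $L\ge1$, define
$$T_L=\sum_v\pi_v\sum_{t\ge L}(P^{2t}_{vv}-\pi_v),\qquad U_L=\sum_{v:\,d_v>L}\pi_vd_vb_v .$$
These are the errors caused in (5) by ignoring long walks and large degrees, respectively.

**Theorem VI.1.** Under the assumptions of this section, there is $\alpha=\alpha(\gamma,\sigma)>0$ such that
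$$\sup_{L\ge1}L^\alpha(T_L+U_L)=O_P(1).$$

**Proof.** Choose $\eta$ in Lemma V.3 and $\alpha_0\in(0,1)$ so that $\alpha_0+\eta<\theta-(3-\gamma)$. Fix $\zeta>0$. We apply Markov's inequality, using Lemmas V.2–V.4 and (4), together with Theorem V.5. With probability at least $1-\zeta$, the event $\mathcal A$ holds, $n\asymp M\asymp N$, and
$$\sum_{v\in\mathcal C}\big(d_v^{2+\alpha_0}b_v+d_v^2b_v^2\big)\le CN,\qquad|X_s|\le CNe^{-s^a/2}\tag{13}$$
for all powers of two $s\in[2,H]$. For the last bound, Markov's inequality is applied to $\sum_se^{s^a/2}|X_s|$. We work on this event. It gives $\delta\le C$ and $U_D\le CD^{-\alpha_0}$ for all $D\ge1$.

For $v\in\mathcal C\setminus X_s$, the node $\hat v$ is good and has weight at least $s$. For $v\in X_s$, we have $\hat v=v$. Lemma V.3(c), the Cauchy–Schwarz inequality and (13) therefore give
$$\sum_{v\in\mathcal C}d_vb_{\hat v}\le CMs^{-\theta/2}+(CN|X_s|)^{1/2}\le CNs^{-\theta/2}.\tag{14}$$

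Apply Lemma V.2(c) to $|\phi_k|$, extended by zero outside $\mathcal C$. By (1),
$$1\le2Q(1-|\lambda_k|)+2\sum_vd_v\phi_k(\hat v)^2 .$$
If $1-|\lambda_k|\le1/(4Q)$, it follows that $1\le4\sum_vd_v\phi_k(\hat v)^2$. The sum of $(1-\lambda_k^2)^{-1}$ over these indices $k\ge2$ is thus at most $4\sum_vd_vb_{\hat v}$. Every other index satisfies $\lambda_k^{2L}/(1-\lambda_k^2)\le4Qe^{-L/(2Q)}$. Treating the nodes of degree greater than $D$ separately, and using (14), we obtain
$$T_L\le U_D+\frac D{2M}\sum_{k\ge2}\frac{\lambda_k^{2L}}{1-\lambda_k^2}\le CD^{-\alpha_0}+CD\big(s^{-\theta/2}+Qe^{-L/(2Q)}\big).$$

If $L\le N$, choose a power of two $s\in[2,H]$ with $s\asymp L^{1/(4\gamma+4)}$, and put $D=\lceil s^{\theta/4}\rceil$. Then $Q\asymp\sqrt L$, so $T_L\le CL^{-\alpha}$ with $\alpha=\alpha_0\theta/(16\gamma+16)$. If $L>N$, Lemma V.3(b) gives $T_L\le\delta\lambda^{2L}\le C\exp(-L^{1-\beta-\eta})$. ∎

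This bound also identifies the constant that $\delta$ approaches. A sequence of graphs *converges locally in probability* to a random rooted graph if, for each fixed radius, the empirical distribution of the balls around its nodes converges in probability to the law of the ball around the root. See [18] for local limits of spatial models.

**Corollary VI.2.** Suppose in addition that the networks converge locally in probability to a graph with root $o$. Let $\mathcal I$ be the event that the component of $o$ is infinite. Then, in probability,
$$\delta\longrightarrow\frac{\mathbb E\big[d_o\sum_{t\ge0}P^{2t}_{oo};\ \mathcal I\big]}{\mathbb E[d_o;\ \mathcal I]}<\infty .$$

**Proof.** On $\mathcal A$, all but at most $|X_s|$ of the nodes in components with more than $\lceil s^\gamma\rceil$ nodes belong to $\mathcal C$. By (4) with an exponent $i\in(1,\gamma-1)$, the degrees are uniformly integrable. Letting $N\to\infty$ and then $s\to\infty$, we get for each fixed $L$
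$$\frac1N\sum_{v\in\mathcal C}d_v\sum_{t<L}P^{2t}_{vv}\longrightarrow\mathbb E\Big[d_o\sum_{t<L}P^{2t}_{oo};\ \mathcal I\Big].$$
The case $L=1$ gives the limit of $2M/N$, which is positive by Theorem V.5. Also $\sum_v\pi_v^2\le\max_v\pi_v\to0$. Hence $\delta-T_L$ converges to the stated ratio with the series truncated to $t<L$. By Theorem VI.1, these ratios are bounded and we may let $L\to\infty$. ∎

### B. Random Walk Sampling Algorithm

The following estimator is that of [1], with a degree cutoff and with parameters that do not depend on $N$ or $\lambda$. It is given $n$ and $M$. At unit cost it can sample a uniform node of $\mathcal C$, read a degree, or move to a uniform neighbor.

**Algorithm 1.** The inputs are positive integers $L$ and $r$. Repeat steps 1 and 2 independently $r$ times, and return the average of the values $Y$.

1. Sample a uniform node $v$ of $\mathcal C$. If $d_v>L$, put $Y=0$.
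2. Otherwise run a random walk from $v$ for $2L-2$ steps. Let $Z$ count its visits to $v$ at even times, including time $0$. Put $Y=n\pi_v(Z-L\pi_v)$.

**Theorem VI.3.** Under the assumptions of this section, fix $\zeta\in(0,1)$. For all large $N$ and every $\Delta\in(0,1)$, Algorithm 1 with suitable $L$ and $r$ estimates $\delta$ within $\Delta$ in time $O(\Delta^{-2-5/\alpha})$. It succeeds with probability at least $1-\zeta$ over the network and the samples. The parameters depend only on $\Delta,\zeta,\gamma,\sigma,c_0,C_0$.

**Proof.** Given the network, (5) shows that $0\le\delta-\mathbb EY\le T_L+U_L$. Take $L=\lceil(C/\Delta)^{1/\alpha}\rceil$ with $C$ large. By Theorem VI.1, the bias is at most $\Delta/2$ with probability at least $1-\zeta/2$.

Since $n\pi_v\le d_v$, we have $|Y|\le L^2$. Take $r=\lceil8L^4\Delta^{-2}\log(4/\zeta)\rceil$. By Hoeffding's inequality [19], the sampling error exceeds $\Delta/2$ with probability at most $\zeta/2$. The running time is $O(rL)$. ∎

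Since $\delta\ge1-\sum_v\pi_v^2\ge1/2$, the relative error is at most $2\Delta$.

## VII. Conclusions

We have determined when scale-free random networks resist noise regardless of their latent geometry. In the range $\gamma-2<\sigma<\gamma-1$, the condition is $2\sigma>\gamma-1$. For the usual product kernel it is $2<\gamma<3$, which supports the observation in [1] but excludes the endpoint $\gamma=3$. When the condition holds, disagreement is a local quantity and can be estimated in time independent of the network size.

Our results do not cover growth models such as Barabási–Albert and random Apollonian networks, whose edges are not conditionally independent. On the critical line $2\sigma=\gamma-1$ with $2<\gamma<3$, we have shown only that the worst-case disagreement lies between $\log N$ and $N^{o(1)}$. The exact threshold for an individual geometry of higher dimension also remains open.
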